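\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\def\e{\varepsilon}
\def\boxi{\hfill$\Box$\medskip}
\def\bx{{\mathbf x}}
\def\bX{{\mathbf X}}
\def\bZ{{\mathbf Z}}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cN{\mathcal N}
\def\cL{\mathcal L}
\DeclareMathOperator*{\ave}{ave}

\title{Kernel efficiency and exact variable selection by cross-validation in nonparametric regression with functional and categorical noise covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictor of \citet{SG} applies a kernel $K$ to a weighted sum of distances, one for each covariate, and chooses the weights by leave-one-out cross-validation. Its asymptotic theory has so far been developed for product kernels. Here the original sum form is studied, for regression and classification. Independent noise covariates shift the argument of $K$, and the efficiency of the shifted kernel is shown to decide whether they are removed. For $K(u)=e^{-u^2/2}$, cross-validation without a penalty sets all noise weights exactly to zero with probability tending to one, even if there are $\exp(n^c)$ of them for a small $c>0$. For $K(u)=e^{-u}$ exact removal fails. For $K(u)=e^{-u}/(1+u)$ the total noise weight stays bounded away from zero.
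\end{abstract}

\section{Introduction}
This paper is concerned with variable selection by the estimator
\begin{equation}\label{est}
\hat m(x)=\frac{\sum_{i=1}^nY_iK\big(\omega_1d_1(X_{i1},x_1)+\dots+\omega_pd_p(X_{ip},x_p)\big)}{\sum_{i=1}^nK\big(\omega_1d_1(X_{i1},x_1)+\dots+\omega_pd_p(X_{ip},x_p)\big)}
\end{equation}
of \citet{SG}, where the $d_j$ are distances between curves or categories and the weights $\omega_j\ge0$ are cross-validated. To show that the weights of noise covariates tend to zero, \citet{Selk} replaces the kernel of a sum by a product of kernels. The two forms agree for the Picard kernel $e^{-u}$. What does cross-validation do with noise when \eqref{est} is used with another kernel?

In a product kernel, independent noise multiplies the contribution of each observation by a random factor. In \eqref{est} it replaces $K$ by a translate $K(\cdot+z)$, which in general has a different shape and hence a different efficiency $e(z)$. This affects the risk at first order in the noise weights. If shifting lowers the efficiency, the criterion contains an implicit $\ell_1$ penalty, and its global minimiser is shown to select exactly the relevant covariates. The number of noise covariates may grow faster than any power of $n$, and no small ball or entropy condition is imposed on them. If shifting raises the efficiency, cross-validation keeps the noise and uses it to improve the kernel.

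For product kernels and fixed $p$, convergence of the noise weights to zero goes back to \citet{HLR}. With only categorical regressors, \citet{OLR} obtain removal with positive probability. \citet{CL} prove adaptation of the rate to the number of indices, and \citet{SZ} treat kernel regression on products of metric spaces. None of these results gives exact zeros with probability tending to one. For Nadaraya--Watson estimators, exact selection is obtained with an $\ell_1$ constraint by \citet{WSW} and with an adaptive penalty by \citet{MWW}. Dedicated procedures for $p\gg n$ are studied by \citet{CD}.

The closest phenomenon is the self-penalisation of \citet{JLR}, who show that gradient flows for kernel ridge regression and metric learning reach a non-empty subset of the signal variables. The results below concern a different criterion, its global minimisers and the whole relevant set. That high-dimensional noise shifts the argument of a kernel is known from \citet{EK} in the context of random matrices, and \citet{KLS} show that noise features can improve a linear predictor.

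Section \ref{model} describes the model and the assumptions. The theorems are stated in Section \ref{asymp}, and Section \ref{size} discusses the size of the effect. The proofs follow in Section \ref{proofs} and open points in Section \ref{outlook}.

\section{Model}\label{model}
Let $(\bX_i,\bZ_i,Y_i)$, $i=1,\dots,n$, be iid copies of $(\bX,\bZ,Y)$. Here $\bX=(X_1,\dots,X_q)$ contains the relevant functional covariates, $\bZ=(Z_1,\dots,Z_k)$ contains noise covariates of any type, and $p=q+k$. The corresponding semi-metrics $d_1,\dots,d_q$ and $\rho_1,\dots,\rho_k$ take values in $[0,1]$, and $d=(d_1,\dots,d_q)$. The response lies in $\mathbb R^G$. In regression $G=1$, and in classification $Y$ is the vector of class indicators. The law of $(\bX,Y)$ is fixed, while $k$ and the law of $\bZ$ may depend on $n$.

The weights are written as $\theta=(\omega,\tau)\in[0,\infty)^q\times[0,\infty)^k$. Put
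\[
S_{is}(\tau)=\sum_{l=1}^k\tau_l\rho_l(Z_{sl},Z_{il}),\qquad K_{is}=K\big(\omega\cdot d(\bX_s,\bX_i)+S_{is}(\tau)\big),
\]
and $D_i=\sum_{s\ne i}K_{is}$, $T_i=\sum_{s\ne i}K_{is}^2$. With $\hat m_{(-i)}=\sum_{s\ne i}K_{is}Y_s/D_i$, the criterion is
\[
Q(\theta)=\frac1n\sum_{i=1}^nv(\bX_i)\|Y_i-\hat m_{(-i)}\|^2,
\]
where $v$ is the indicator of a fixed set $\cS$ that removes boundary effects. It is minimised over
\[
\Omega_n=\{\theta\in[0,n]^p:\ T_i\ge n^\gamma\text{ for all }i\}
\]
for some $\gamma>0$, and $(\hat\omega,\hat\tau)$ denotes any minimiser. The condition on $T_i$ is a lower bound on the local sample size and plays the part of Assumption (A5) in \citet{Selk}. It is computable and treats all $p$ covariates alike.

The following notation is used.
\begin{itemize}
\item $|\cdot|$ is the $\ell_1$ norm, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.
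\item $\ave$ denotes an arithmetic mean, and $\bar S=\ave_{i\ne s}S_{is}$.
\item $c,C,C'$ are positive constants, independent of $n$, whose values may vary. Further, $x\asymp y$ means $cy\le x\le Cy$.
\end{itemize}

\subsubsection*{Assumptions:}
\begin{description}
\item[(A0)] With $m(\bX)=E[Y|\bX]$ and $\e=Y-m(\bX)$, one has $E[\exp(c\|\e\|^2)|\bX]\le2$ and $\sigma^2(\bX):=E[\|\e\|^2|\bX]\ge c$. Both $m$ and $\sigma^2$ are Lipschitz with respect to $|d|$.
\item[(A1)] $\bZ$ is independent of $(\bX,Y)$. Its components can be split into mutually independent groups of size at most $C$. Further, $E[\rho_l(Z_{1l},Z_{2l})]\ge c_0>0$ for all $l$.
\item[(A2)] There are $r_1,\dots,r_q\ge1$, with sum $r$, such that $P(d_j(X_j,x_j)\le t_j\ \forall j)\asymp\prod_jt_j^{r_j}$ for all $t\in[0,1]^q$ and all $\bx$ in the range of $\bX$. For some $t_0>0$, uniformly in $\bx\in\cS$ and $|t|\le t_0$, the vector $d(\bX,\bx)$ has density $f(\bx)(1+O(|t|))\prod_jt_j^{r_j-1}$ with $f\asymp1$, and
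\[
\beta(\bx,t):=E[m(\bX)-m(\bx)\,|\,d(\bX,\bx)=t]=\sum_{j=1}^q\psi_j(\bx)t_j^2+O(|t|^3)
\]
with bounded functions $\psi_j$.
\item[(A3)] $K=\exp(-\Lambda)$, where $\Lambda\in C^\infty[0,\infty)$ is non-decreasing, $\Lambda(0)=0$, $\liminf_{u\to\infty}\Lambda'(u)>0$, and each derivative of $\Lambda$ grows at most polynomially.
\item[(A4)] There is a set $\cS_0\subset\cS$ of positive probability such that a fixed coordinate of $\beta(\bx,t)$, or of $-\beta(\bx,t)$, is at least $c|t|^2$ for all $\bx\in\cS_0$ and almost all values $t$ of $d(\bX,\bx)$.
\item[(A5)] $0<\gamma<4/(r+4)$ and $1\le k\le\exp(n^\delta)$, where $\delta=\gamma/200$.
\end{description}
For fixed $k$, (A1) allows arbitrary dependence among the noise covariates. Conditioning on the distance in (A2) follows \citet{FMV}. Assumption (A4) says that each $X_j$ is relevant. It replaces the condition in \citet{HLR} and \citet{Selk} that the bias vanishes only if all relevant weights diverge.

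\begin{rem}\rm
Let $d_j$ be a projection semi-metric, and identify $X_j$ with its $r_j$ scores. Suppose that $\bX$ has a positive $C^2$ density $g$ on a product of closed balls, that $m$ is $C^3$, and that $\cS$ is a compact subset of the interior. Polar coordinates and a Taylor expansion give (A2) with $\psi_j=(\frac12\Delta_jm+\nabla_jm\cdot\nabla_j\log g)/r_j$.

Assumption (A4) then holds if a coordinate of $m$ has a unique, non-degenerate maximum at an interior point of $\cS$. Near that point, use the expansion for small $t$ and strict maximality for the remaining $t$. It also holds in the linear model $m(\bx)=\sum_ja_j\cdot x_j$, $a_j\ne0$, if the $X_j$ are independent, centred, isotropic normal vectors truncated to centred balls and $\cS$ is a neighbourhood of zero. In that case $E[X_j-x_j\,|\,d=t]$ equals $-x_j$ times a factor of at least $ct_j^2$.
\end{rem}

For a shift $z\ge0$ define
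\begin{gather*}
M(z)=\int_0^\infty u^{r-1}K(u+z)\,du,\qquad B(z)=\int_0^\infty u^{r+1}K(u+z)\,du,\\
V(z)=\int_0^\infty u^{r-1}K^2(u+z)\,du,\qquad e(z)=\frac{M(z)^{2+r/2}}{B(z)^{r/2}\,V(z)}.
\end{gather*}
Up to normalisation, $e(z)$ is the efficiency, in the sense of \citet{Ep}, of the radial kernel $K(\cdot+z)$ in dimension $r$. It depends on the model only through $r$.

\section{Asymptotic results}\label{asymp}
Theorem \ref{expansion} describes $Q$ uniformly over $\Omega_n$. For a non-negative matrix $S$ let $M_i=\ave_{s\ne i}M(S_{is})$, define $B_i$ and $V_i$ in the same way, and set
\[
\mu_i=B_i/M_i,\qquad\nu_i=V_i/M_i^2,\qquad\alpha(S)=\ave_i\mu_i^2,\qquad\nu(S)=\ave_i\nu_i.
\]
Let $\kappa_0=\prod_j\Gamma(r_j)/\Gamma(r)$ and $\Psi_\omega=\sum_j\frac{r_j(r_j+1)}{r(r+1)}\omega_j^{-2}\psi_j$. Put
\begin{gather*}
A_1(\omega)=E\big[v(\bX)\|\Psi_\omega(\bX)\|^2\big],\qquad A_2(\omega)=E\Big[\frac{v(\bX)\sigma^2(\bX)}{\kappa_0f(\bX)}\Big]\prod_j\omega_j^{r_j},\\
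R(\omega,S)=\alpha(S)A_1(\omega)+n^{-1}\nu(S)A_2(\omega),\qquad Q^\circ=Q-\frac1n\sum_iv(\bX_i)\|\e_i\|^2.
\end{gather*}
Letting $t\to0$ in (A4) shows that $A_1(\omega)\asymp(\min_j\omega_j)^{-4}$. Write $R(\theta)=R(\omega,S(\tau))$.

\begin{theo}\label{expansion}
Assume (A0)--(A5) and let $a=\delta/50$. With probability tending to one, simultaneously for all $\theta\in\Omega_n$,
\begin{align*}
|Q^\circ(\theta)-R(\theta)|&\le n^{-c}R(\theta)&&\text{if }\min_j\omega_j\ge n^a,\\
Q^\circ(\theta)&\ge\tfrac12n^{-\delta/4}&&\text{otherwise.}
\end{align*}
\end{theo}

Theorem \ref{main} is the main result. It reads off the behaviour of the noise weights from the function $e$.

\begin{theo}\label{main}
Assume (A0)--(A5).
\begin{itemize}
\item[(i)] Suppose that $e(z)\le e(0)-c\min(z,1)$ for all $z\ge0$. Then, with probability tending to one, every minimiser satisfies
\[
\hat\tau_1=\dots=\hat\tau_k=0\qquad\text{and}\qquad\hat\omega_j\asymp n^{1/(r+4)},\quad j=1,\dots,q.
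\]
\item[(ii)] Suppose that $e'(0)>0$, or that $k\to\infty$ and $e(z)>e(0)$ for some $z$. Then, with probability tending to one, every minimiser satisfies $|\hat\tau|\ge c$.
\item[(iii)] Let $c_*=\min(A_1+A_2)>0$. If $k\to\infty$, then
\[
n^{4/(r+4)}\min_{\Omega_n}Q^\circ\xrightarrow{P}c_*\Big(\sup_{z\ge0}e(z)\Big)^{-4/(r+4)}.
\]
Under the restriction $\tau=0$ the limit is $c_*e(0)^{-4/(r+4)}$.
\end{itemize}
\end{theo}

In case (i) the cross-validated estimator coincides, with probability tending to one, with the estimator that is cross-validated on the relevant covariates alone. By (iii), many noise covariates amount to a free shift parameter in the kernel. Corollary \ref{three} shows that simple kernels exhibit three different behaviours.

\begin{cor}\label{three}
Assume (A0)--(A5). For every $r\ge1$ the following holds.
\begin{itemize}
\item[(i)] For $K(u)=e^{-u^2/2}$ the conclusion of Theorem \ref{main} (i) holds.
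\item[(ii)] For $K(u)=e^{-u}/(1+u)$ the conclusion of Theorem \ref{main} (ii) holds, even if $k=1$.
\item[(iii)] For $K(u)=e^{-u}$ the function $e$ is constant. If $G=1$ and the $Z_l$ are independent fair coins with the $0$--$1$ distance, the probability that some minimiser has $\hat\tau=0$ is at most $(323/324)^k+o(1)$.
\end{itemize}
\end{cor}

The set $\Omega_n$ is defined by the same rule in all three cases, and the condition on $T_i$ is inactive at the solution in case (i). The exact zeros are thus produced by the kernel.

\section{Size of the effect}\label{size}
The proof of Theorem \ref{main} identifies the implicit penalty. For asymptotically optimal $\omega$ and $|\tau|\to0$,
\[
\frac{Q(\omega,\tau)-Q(\omega,0)}{R(\omega,0)}=-\frac4{r+4}\,\frac{e'(0)}{e(0)}\sum_{l=1}^k\tau_l\ave_{i\ne s}\rho_l(Z_{sl},Z_{il})+o_P(|\tau|).
\]
Each noise covariate is charged in proportion to its mean pairwise distance. For $K(u)=e^{-u^2/2}$, differentiating $M$, $B$ and $V$ gives
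\[
-\frac{e'(0)}{e(0)}=\Big(\frac32-\sqrt2\Big)\frac{\sqrt2\,\Gamma((r+1)/2)}{\Gamma(r/2)}.
\]
The charge comes from the cross terms in the square of the sum of distances, which the usual product of Gaussian kernels does not contain. The constant is about $0.068$ for $r=1$, so large samples may be needed before exact selection is visible. No simulations were carried out, and no finite sample claim is made.

\section{Proofs}\label{proofs}
Throughout, $n$ is large, $\ell=\log n$ and $\lambda=n^{3\delta}$. Assumption (A3) gives
\begin{equation}\label{K1}
K(u+z)\le Ce^{-cu}K(z),\qquad|K^{(j)}(u)|\le C(1+u)^CK(u)
\end{equation}
for each fixed $j$. Let $I_b(z)=\int_0^\infty u^{b-1}K(u+z)\,du$. For fixed $b'\ge b>0$,
\begin{equation}\label{K2}
\frac{cK(z)}{(1+z)^{C}}\le I_b(z)\le CK(z),\qquad I_{b'}(z)\le C\int_0^1u^{b-1}K(u+z)\,du.
\end{equation}
Indeed, $K(u+z)\ge K(z)/2$ for $u\le c(1+z)^{-C}$, and the part of $I_{b'}$ over $[1,\infty)$ is at most $CK(1+z)$. The same bounds hold for $K^2$. In particular $B\le CM$ and, by the Cauchy--Schwarz inequality, $M^2\le CV$.

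In a sum of at most $n$ terms $(1+u_s)^CK(u_s)$, those with $u_s>C'\ell$ contribute at most $1/n$ if $C'$ is large. This is referred to as \emph{truncation}. Suppose that $\sum_{s\ne i}K^2(S_{is})\ge1$. Truncation and \eqref{K2} show that $M_i$ and $B_i$ are within a factor $\ell^C$ of $\ave_sK(S_{is})$, and that $V_i$ is within such a factor of $\ave_sK^2(S_{is})$. Hence
\begin{equation}\label{K3}
\ell^{-C}\le\mu_i\le C,\qquad\nu_i\ge c.
\end{equation}

\noindent{\bf Proof of Theorem \ref{expansion}:}
The assertion is reduced to Lemmas \ref{noise} and \ref{fixed} below. A Lipschitz approximation on a net is not accurate enough when $k\gg n$. Therefore Maurey's sampling argument \citep{Pis} is combined with the extrapolation that \citet{But} uses for Bernstein polynomials.

Condition on $\bZ_1,\dots,\bZ_n$ in the event of Lemma \ref{noise}. Then $\Omega_n$ is contained in
\[
\Theta=\Big\{\theta\in[0,n]^p:\ \sum_l\min(\tau_l,1)\le L\Big\},\qquad L=\lceil C\ell\rceil.
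\]

\emph{Step 1: a sparse net.} Let $N=\lceil n^\delta\rceil$ and $J=\lceil6/\delta\rceil$. For $\theta\in\Theta$ write $\tau=\tau'+\tau''$, where $\tau'$ contains the coordinates exceeding one. There are at most $L$ of these, and $|\tau''|\le L$. Round $\omega$ and $\tau'$ down to multiples of $n^{-2}$, call the results $\omega^0$ and $\tau^0$, and put $\theta^0=(\omega^0,\tau^0+\tau'')$.

Let $\xi_1,\xi_2,\dots$ be auxiliary iid vectors that equal $L$ times the $l$th unit vector with probability $\tau_l''/L$, and zero with the remaining probability. Their expectation is $E^*\xi_1=\tau''$. Define
\[
\theta^j=\Big(\omega^0,\ \tau^0+\frac{\xi_1+\dots+\xi_{jN}}{jN}\Big),\qquad j=1,\dots,J.
\]
The set $\cN$ of all possible values of $\theta^1,\dots,\theta^J$, as $\theta$ ranges over $\Theta$, satisfies
\[
\log\#\cN\le C(L+JN)\log((k+1)n)\le Cn^{2\delta}=o(\lambda).
\]
So, with probability tending to one, $\max_i\|Y_i\|\le\ell$ and the conclusions of Lemma \ref{fixed} hold at all points of $\cN$. The rest of the proof takes place on this event.

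\emph{Step 2: local bounds.} Fix $\theta\in\Omega_n$. Regard $Q^\circ$ and $R$ as functions of $(\omega,S)$, with the norm $|\omega|+\max_{i\ne s}|S_{is}|$. Let $\cU$ be the convex set of non-negative pairs within distance $n^{-\delta/3}$ of $(\omega,S(\tau))$. Then $\theta^0\in\cU$. By Hoeffding's inequality for the entries of $S$,
\[
P^*(\theta^j\notin\cU)\le2n^2\exp(-cn^{\delta/3}/L^2)\le n^{-2}.
\]
On $\cU$ each argument of $K$ moves by at most $n^{-\delta/3}$, so \eqref{K1} and truncation give $T_i\ge n^\gamma/2-1$. By the first assertion of Lemma \ref{fixed}, all net points in $\cU$ therefore satisfy $\min_iET_i\ge n^{\gamma/2}$.

Let $\partial^b$ denote a derivative of fixed order $b$ in a direction of norm at most one. By \eqref{K1} and truncation, $\partial^bD_i$ and $\partial^b\sum_sK_{is}Y_s$ are bounded by $\ell^CD_i$ on $\cU$. Likewise the derivatives of $M_i$, $B_i$ and $V_i$ are bounded by $\ell^C$ times these quantities. Hence, on $\cU$,
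\begin{equation}\label{der}
\|\partial^b\hat m_{(-i)}\|+|\partial^bQ^\circ|\le\ell^C,\qquad|\partial^bR|\le\ell^CR\quad\text{if }\min_j\omega_j\ge n^a.
\end{equation}
If $\min_j\omega_j<n^a$, comparison with a net point in $\cU$ gives $Q^\circ(\theta)\ge n^{-\delta/4}-\ell^Cn^{-\delta/3}$, as required. From now on let $\min_j\omega_j\ge n^a$. By \eqref{der}, $R$ varies on $\cU$ by a factor of at most two, so $R\le C$ there. Comparison with a net point also gives
\begin{equation}\label{cons}
\max_iv(\bX_i)\|\hat m_{(-i)}-m(\bX_i)\|\le n^{-c}\quad\text{at }\theta.
\end{equation}

\emph{Step 3: extrapolation.} Let $\Pi$ be the Taylor polynomial of $Q^\circ-R$ at $\theta^0$ of degree $J-1$. Its remainder on $\cU$ is at most $\ell^Cn^{-J\delta/3}\le\ell^Cn^{-2}$. If $\theta^j\in\cU$, Lemma \ref{fixed} thus gives $|\Pi(\theta^j)|\le2n^{-c}R(\theta)+\ell^Cn^{-2}$. In any case $|\Pi(\theta^j)|\le\ell^C$, because $\theta^j$ is within distance $L$ of $\theta^0$. Therefore
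\[
|E^*\Pi(\theta^j)|\le2n^{-c}R(\theta)+\ell^Cn^{-2}.
\]
Now $\theta^j-\theta^0$ is a mean of $jN$ centred iid vectors. Expand the term of degree $b\ge1$ in $\Pi$, and group the index tuples by their pattern of equal indices. A pattern with a singleton has expectation zero. Every other pattern has $w\le b/2$ blocks and contributes $(jN)^{-b}\,jN(jN-1)\cdots(jN-w+1)$ times a number that does not depend on $j$.

Thus $E^*\Pi(\theta^j)$ is a polynomial in $1/j$ of degree less than $J$, with constant term $\Pi(\theta^0)$. Lagrange interpolation at $1,\frac12,\dots,\frac1J$ yields
\[
(Q^\circ-R)(\theta^0)=\sum_{j=1}^Jc_jE^*\Pi(\theta^j)
\]
with real coefficients $c_j$ that depend only on $J$. Passing from $\theta^0$ to $\theta$ costs another $\ell^Cn^{-2}$. Since $R(\theta)\ge\ell^{-C}n^{-4/5}$ by Lemma \ref{fixed}, the proof is complete. \boxi

\begin{lemma}\label{noise}
Under (A1), (A3) and (A5), with probability tending to one, every $\tau\ge0$ satisfies $\bar S(\tau)\ge c|\tau|$, and $\sum_{s\ge2}K^2(S_{1s}(\tau))\ge n^\gamma$ implies $\sum_l\min(\tau_l,1)\le C\ell$.
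\end{lemma}
{\bf Proof of Lemma \ref{noise}:}
By the triangle inequality, the expected distance of $Z_l$ from any fixed point is at least $c_0/2$. For an index set $I\not\ni i$, Hoeffding's inequality gives
\[
P\Big(\ave_{s\in I}\rho_l(Z_{sl},Z_{il})<c_0/4\,\Big|\,\bZ_i\Big)\le\exp(-c\,\#I).
\]
Taking $I=\{s:s\ne i\}$ and a union bound over $i$ and $l$ proves the first claim.

Now let $i=1$ and $\#I=N_0=\lceil n^\gamma/2\rceil$. Call a group of covariates bad for $I$ if the displayed event occurs for one of its members. Given $\bZ_1$, different groups are bad independently. The probability that some $I$ has more than $C'\ell$ bad groups is at most $n^{N_0}(Cke^{-cN_0})^{C'\ell}$. This tends to zero for large $C'$, because $\log k=o(N_0)$.

If $\sum_sK^2(S_{1s})\ge n^\gamma$, truncation provides a set $I$ of size $N_0$ on which $S_{1s}\le C\ell$. Averaging over $I$ shows that the weights outside the bad groups sum to at most $4C\ell/c_0$. The bad groups contain $O(\ell)$ covariates. \boxi

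In the next two lemmas, $h=1/\min_j\omega_j$, $H=\prod_j\omega_j^{-r_j}$ and $U=\omega\cdot d(\bX,\bx)$.

\begin{lemma}\label{moments}
Under (A0), (A2) and (A3), uniformly in $\bx\in\cS$, $z\ge0$ and $h\le1$,
\begin{align*}
E[K(U+z)]&=\kappa_0f(\bx)HM(z)(1+O(h)),\\
E[K^2(U+z)\sigma^2(\bX)]&=\kappa_0f(\bx)\sigma^2(\bx)HV(z)(1+O(h)),\\
E[K(U+z)(m(\bX)-m(\bx))]&=\kappa_0f(\bx)HB(z)(\Psi_\omega(\bx)+O(h^3)),\\
E[K^2(U+z)|d(\bX,\bx)|^2]&\le Ch^2HV(z).
\end{align*}
\end{lemma}
{\bf Proof of Lemma \ref{moments}:}
Replace the law of $d(\bX,\bx)$ by the measure $f(\bx)\prod_jt_j^{r_j-1}dt$ on $[0,\infty)^q$, and replace $\beta$ and $\sigma^2$ by their leading terms. Dirichlet's integral formula then gives the main terms. Both measures assign mass at most $CHu^r$ to $\{\omega\cdot t\le u\}$, and $|t|\le h\,\omega\cdot t$. So under either measure the integral of $|t|^bK(\omega\cdot t+z)$ is at most
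\[
Ch^bH\int_0^\infty u^{r+b}(-K'(u+z))\,du=C(r+b)h^bHI_{r+b}(z).
\]
The same holds for $K^2$. The replacement errors, including those from $|t|>t_0$, are bounded by such integrals with $b=1$ in the first two formulae and $b=3$ in the third. The last formula is the case $b=2$. It remains to apply \eqref{K2}. \boxi

\begin{lemma}\label{fixed}
Assume (A0) and (A2)--(A5), and let $\omega\ge0$ and $S\ge0$ be deterministic. With probability at least $1-n^Ce^{-c\lambda}$, one has $T_i\le C(ET_i+\lambda)$ for all $i$. If $\min_iET_i\ge n^{\gamma/2}$, the following also holds with such a probability.
\begin{itemize}
\item[(i)] If $\min_j\omega_j\le n^a$, then $Q^\circ\ge n^{-\delta/4}$.
\item[(ii)] If $\min_j\omega_j\ge n^a/2$, then $|Q^\circ-R|\le n^{-c}R$ and $\ell^{-C}n^{-4/5}\le R\le C$, and the bound \eqref{cons} holds.
\end{itemize}
The constants do not depend on $(\omega,S)$.
\end{lemma}
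{\bf Proof of Lemma \ref{fixed}:}
Each probabilistic bound below fails with probability at most $n^Ce^{-c\lambda}$. Comparing $\{t:\omega\cdot t\le u\}$ with an inner and an outer box, (A2) gives
\[
P(U\le u)\asymp\Phi(u):=\prod_j\min(1,u/\omega_j)^{r_j}
\]
for all $\bx$. Since $K$ is non-increasing, it follows that $\bar T_i:=E[T_i|\bX_i]\asymp ET_i$. Bernstein's inequality given $\bX_i$ proves the first assertion.

Now let $\min_iET_i\ge n^{\gamma/2}$. The proof is written for $G=1$. For $G>1$ the bounds are applied to each coordinate and summed. Put $N_i=\sum_{s\ne i}K_{is}(m(\bX_s)-m(\bX_i))$, and let $\bar N_i$, $\bar D_i$ be conditional means given $\bX_i$. As $\bar D_i\ge\bar T_i\ge cn^{\gamma/2}$, Bernstein's inequality shows that $D_i$ and $\sum_sK_{is}^2\sigma^2(\bX_s)$ equal their conditional means up to a factor $1+O(\lambda n^{-\gamma/4})$, and that $|N_i-\bar N_i|\le C\lambda\bar T_i^{1/2}$.

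As in \citet{Li}, the criterion is written as a quadratic form in $\e=(\e_1,\dots,\e_n)^\top$. Let $v_i=v(\bX_i)$, $b_i=v_iN_i/D_i$, $W_{is}=v_iK_{is}/D_i$ for $s\ne i$, and $W_{ii}=0$. Then
\[
nQ^\circ=\|b\|^2+2(W^\top b-b)^\top\e+\e^\top(W^\top W-2W)\e.
\]
Given the covariates, its mean is $\cL=\|b\|^2+\sum_{i,s}W_{is}^2\sigma^2(\bX_s)$. For independent, centred, uniformly sub-Gaussian coordinates, the Hanson--Wright inequality \citep{RV} gives $P(|\e^\top A\e-E\e^\top A\e|>\lambda\|A\|_F)\le2e^{-c\lambda}$ for every matrix $A$ and $\lambda\ge1$. Together with the sub-Gaussian bound for the linear term, this yields
\begin{equation}\label{HW}
|nQ^\circ-\cL|\le C\lambda(1+\|W\|)\sqrt{\cL}.
\end{equation}
Also $\|W\|_F^2\le\sum_iD_i^{-1}\le Cn^{1-\gamma/2}$ and $\cL\le Cn$.

\emph{(i)} Let $\omega_j\le n^a$, $u_0=n^{-a}$ and $\chi(u)=\sum_{s\ne i}K(u+S_{is})$. Then
\[
E[\chi(U)I\{d_j\le n^{-3a}\}]=\int_0^\infty P(U\le u,\ d_j\le n^{-3a})(-\chi'(u))\,du.
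\]
For $u\ge u_0$ the probability is at most $Cn^{-a}\Phi(u)$, so this range contributes at most $Cn^{-a}E\chi(U)$. Truncation gives $|\chi'|\le\ell^C\chi(0)$ on $[0,1]$. The range $u<u_0$ therefore contributes at most
\[
C\Phi(u_0)(\chi(0)-\chi(u_0))\le\ell^Cu_0\Phi(u_0)\chi(u_0)\le\ell^Cn^{-a}E\chi(U).
\]
Hence $E[\chi(U)|d|^2]\ge\frac12n^{-6a}E\chi(U)$. By (A4), $|\bar N_i|/\bar D_i\ge cn^{-6a}$, and thus $|b_i|\ge cn^{-6a}$, whenever $\bX_i\in\cS_0$. There are at least $cn$ such indices. Now \eqref{HW} gives $Q^\circ\ge cn^{-12a}-C\lambda n^{-\gamma/4}\ge n^{-\delta/4}$.

\emph{(ii)} Denote the two summands of $R$ by $R_1$ and $R_2$, and put $y_i=\nu_i/((n-1)H)$. By Lemma \ref{moments}, $y_i\asymp ET_i/(ED_i)^2\le Cn^{-\gamma/2}$. Moreover $\sum_iy_i\asymp nR_2$, so $R_2\le Cn^{-\gamma/2}$ and $R\le C$. By \eqref{K3} and $H\le h$, one has $R_1\ge\ell^{-C}h^4$ and $R_2\ge c/(nh)$. It follows that
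\begin{equation}\label{Rb}
nR\ge\ell^{-C}n^{1/5},\qquad hR_2\le n^{-\gamma/16}R.
\end{equation}
The second bound is clear for $h\le n^{-\gamma/16}$, and otherwise $R_2\le\ell^Cn^{-\gamma/4}R_1$.

For $\bX_i\in\cS$ the summands of $N_i$ are bounded by $Ch\sup_uuK(u)$. By Lemma \ref{moments}, their conditional variances sum to at most $Ch^2\bar T_i$. Hence $|N_i-\bar N_i|\le C\lambda h\bar T_i^{1/2}$, and Lemma \ref{moments} gives
\begin{align*}
b_i&=v_i\mu_i\Psi_\omega(\bX_i)+O\big(h^3+h^2\lambda n^{-\gamma/4}+\lambda h\sqrt{y_i}\big),\\
\sum_sW_{is}^2\sigma^2(\bX_s)&=\frac{v_iy_i\sigma^2(\bX_i)}{\kappa_0f(\bX_i)}\,(1+O(n^{-c})).
\end{align*}
By \eqref{Rb} and $\lambda^2=n^{0.03\gamma}$, the squared remainders in the first line sum to at most $n^{-c}nR$. The variables $v_i\mu_i^2\Psi_\omega^2(\bX_i)+v_iy_i\sigma^2(\bX_i)/(\kappa_0f(\bX_i))$ are independent, non-negative and bounded. Their sum has mean $nR(1+O(1/n))$ and deviates from it by at most $C\lambda\sqrt{nR}$. Thus $\cL=nR(1+O(n^{-c}))$.

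It remains to bound $\|W\|$. Write $s\sim i$ if $s\ne i$ and $d_1(X_{s1},X_{i1})\le C'\ell h$. For large $C'$ all other entries of $W$ are at most $1/n$, so they form a matrix of norm at most one. For a unit vector $w\in\mathbb R^n$, the Cauchy--Schwarz inequality gives
\[
\sum_i\Big(\sum_{s\sim i}W_{is}w_s\Big)^2\le C\sum_iy_i\sum_{s\sim i}w_s^2\le C\max_s\sum_{i\sim s}y_i.
\]
By (A2), $P(i\sim s|\bX_s)\le C\ell h$. Bernstein's inequality given $\bX_s$ and \eqref{Rb} yield
\[
1+\|W\|^2\le C(\ell h\,nR_2+\lambda)\le\ell^Cn^{-\gamma/16}\,nR.
\]
So the right side of \eqref{HW} is at most $\ell^C\lambda n^{-\gamma/32}nR\le n^{-c}nR$. Finally, \eqref{cons} follows from the expansion of $b_i$ and the sub-Gaussian bound $|(W\e)_i|\le C\lambda\sqrt{y_i}$. \boxi

\noindent{\bf Proof of Theorem \ref{main}:}
Put $\omega=n^{1/(r+4)}u$ with $u\in(0,\infty)^q$, and
\[
F(u,S)=n^{4/(r+4)}R(\omega,S)=\alpha(S)A_1(u)+\nu(S)A_2(u),\qquad e(S)=\frac1{\alpha(S)^{r/4}\nu(S)}.
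\]
A number $z$ is identified with the constant matrix, so that the two definitions of $e$ agree. The functions $A_1$ and $A_2$ are homogeneous of degrees $-4$ and $r$, and $A_1+A_2$ has compact sublevel sets in $(0,\infty)^q$. Rescaling $u$ gives
\begin{equation}\label{prof}
\min_uF(u,S)=c_*e(S)^{-4/(r+4)}.
\end{equation}
Denote the value for $S=0$ by $F_*$.

By (A2), with probability tending to one, each $\bX_i$ has at least $cn^{4/(r+4)}$ neighbours with all $d_j\le n^{-1/(r+4)}$. Then all points with $u$ in a fixed compact set and $|\tau|\le C$ belong to $\Omega_n$. Work on this event and on those of Theorem \ref{expansion} and Lemma \ref{noise}. Comparison with a minimiser of $F(\cdot,0)$ shows that $\min_j\hat\omega_j\ge n^a$. Writing $\hat S=S(\hat\tau)$, it follows for every $\tau$ with $|\tau|\le C$ that
\begin{equation}\label{comp}
c_*e(\hat S)^{-4/(r+4)}\le F(\hat u,\hat S)\le(1+o(1))\,c_*e(S(\tau))^{-4/(r+4)}.
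\end{equation}
The entries of $S(\tau)$ are at most $|\tau|$. For $|\tau|\le1$, a Taylor expansion of $M_i$, $B_i$ and $V_i$ therefore gives
\begin{equation}\label{lin}
\phi(S(\tau))=\phi(0)+\phi'(0)\bar S(\tau)+O(|\tau|^2),\qquad\phi\in\{\alpha,\nu,e\}.
\end{equation}

\emph{(i)} By \eqref{comp} with $\tau=0$ and Lemma \ref{holder} below,
\[
e(0)-o(1)\le e(\hat S)\le e(0)-c\ave_{i\ne s}\min(\hat S_{is},1).
\]
Since $\min(\hat S_{is},1)\ge\hat S_{is}/\max(1,|\hat\tau|)$, Lemma \ref{noise} bounds the last average from below by $c\min(|\hat\tau|,1)$. Hence $|\hat\tau|\to0$. It follows that $F(\hat u,0)\to F_*$, so $\hat u$ approaches the compact set of minimisers of $F(\cdot,0)$. This proves the rate of $\hat\omega$.

At each such minimiser, stationarity under rescaling gives $\alpha(0)A_1=\frac r{r+4}F_*$ and $\nu(0)A_2=\frac4{r+4}F_*$. As $e'(0)<0$, formula \eqref{lin} and Lemma \ref{noise} yield
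\begin{equation}\label{pen}
F(\hat u,\hat S)-F(\hat u,0)=-\frac{4F_*}{r+4}\frac{e'(0)}{e(0)}\bar S(\hat\tau)+o(|\hat\tau|)\ge c|\hat\tau|.
\end{equation}
Suppose that $\hat\tau\ne0$, and define
\[
g(t)=n^{4/(r+4)}(Q^\circ-R)(\hat\omega,\ t\hat\tau/|\hat\tau|),\qquad0\le t\le1.
\]
This segment lies in $\Omega_n$. Theorem \ref{expansion} gives $\sup|g|\le n^{-c_1}$ for some $c_1>0$, and \eqref{der} gives $\sup|g^{(b)}|\le n$ for every fixed $b$. Apply the interpolation inequality
\[
\sup|g'|\le C_b\big(\eta^{-1}\sup|g|+\eta^{b-1}\sup|g^{(b)}|\big),\qquad0<\eta\le1,
\]
with $\eta=n^{-c_1/2}$ and $b>1+2/c_1$. Then $\sup|g'|\to0$, so $g(|\hat\tau|)-g(0)=o(|\hat\tau|)$. Together with \eqref{pen} this gives $Q(\hat\omega,\hat\tau)>Q(\hat\omega,0)$, a contradiction.

\emph{(iii)} The lower bound follows from Theorem \ref{expansion}, \eqref{prof} and Lemma \ref{holder}. For the upper bound fix $z$, and give each noise covariate the weight $z/\sum_lE[\rho_l(Z_{1l},Z_{2l})]$. Then $|\tau|\le z/c_0$, and by (A1) each $S_{is}$ has mean $z$ and variance $O(1/k)$. So $\ave_{i\ne s}|S_{is}-z|\to0$ in probability. On matrices with bounded entries, $\alpha$ and $\nu$ are Lipschitz for this average distance, whence $e(S(\tau))\to e(z)$ in probability. Now apply \eqref{comp}. The limit under the restriction $\tau=0$ follows in the same way from \eqref{prof}.

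\emph{(ii)} In both cases there is a $\tau$ with $|\tau|\le C$ and $e(S(\tau))\ge e(0)+c$, with probability tending to one. If $e'(0)>0$, give one covariate a small fixed weight and use \eqref{lin}. In the other case use the weights from (iii). By \eqref{comp}, $e(\hat S)\ge e(0)+c/2$. By \eqref{lin}, this is impossible when $|\hat\tau|$ is below a suitable constant. \boxi

\begin{lemma}\label{holder}
Every non-negative matrix $S$ satisfies $e(S)\le\ave_{i\ne s}e(S_{is})$.
\end{lemma}
{\bf Proof of Lemma \ref{holder}:}
Let $w=1/(2+r/2)$. Then $M=(eB^{r/2}V)^w$, and the exponents $w$, $wr/2$, $w$ sum to one. With $e_i=\ave_{s\ne i}e(S_{is})$, H\"older's inequality in row $i$ gives $M_i\le(e_iB_i^{r/2}V_i)^w$, that is, $1\le(e_i\mu_i^{r/2}\nu_i)^w$. Averaging over $i$ and applying H\"older's inequality again gives
\[
1\le(\ave_ie_i)(\ave_i\mu_i)^{r/2}\nu(S)\le(\ave_ie_i)\,\alpha(S)^{r/4}\nu(S).
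\]
\boxi

\noindent{\bf Proof of Corollary \ref{three}:}
All three kernels satisfy (A3). Parts (i) and (ii) use Lemma \ref{sign} below. Its convexity condition holds in both cases, because $\Lambda(\sqrt y+z)$ is concave and strictly increasing in $y$.

\emph{(i)} Here $\zeta=u^2+zu$, and $\Lambda'(u+z)=(z+\sqrt{z^2+4\zeta})/2$ is strictly concave in $\zeta$. So the continuous function $e'$ is negative on $[0,\infty)$, and Theorem \ref{main} (i) applies.

\emph{(ii)} At $z=0$ one has $\zeta=(1+u)-(1+u)^{-1}$, and $\Lambda'(u)=1+(\sqrt{\zeta^2+4}-\zeta)/2$ is strictly convex in $\zeta$. So $e'(0)>0$.

\emph{(iii)} A shift multiplies $K$ by a constant, which leaves $e$ unchanged. Let $(\omega^*,0)$ minimise $Q$ over $\Omega_n\cap\{\tau=0\}$, chosen as a measurable function of $(\bX_i,Y_i)_{i\le n}$. By Theorem \ref{expansion} and the first part of the proof of Theorem \ref{main}, with probability tending to one, $\omega_j^*\asymp n^{1/(r+4)}$ and $(\omega^*,\tau)\in\Omega_n$ for all $|\tau|\le1$. If some global minimiser has $\hat\tau=0$, then $(\omega^*,0)$ is a global minimiser, and all derivatives $\partial Q/\partial\tau_l$ are non-negative there. These derivatives equal
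\[
\frac2n\sum_{i\ne s}a_{is}\rho_l(Z_{sl},Z_{il}),\qquad a_{is}=v(\bX_i)(Y_i-\hat m_{(-i)})\frac{K_{is}}{D_i}(Y_s-\hat m_{(-i)}).
\]
Code the coins as $\pm1$. Since $\sum_sa_{is}=0$, the $l$th derivative is $\Delta_l=-\frac1n\sum_{i\ne s}a_{is}Z_{il}Z_{sl}$. Given $(\bX_i,Y_i)_{i\le n}$, the $\Delta_l$ are iid and centred.

Their variance is positive with probability tending to one. To see this, choose $c_2>0$ with $P(\bX\in\cS,\e>3c_2)>0$. As $m$ is bounded, with probability tending to one two such observations $i\ne s$ satisfy $|m(\bX_i)-m(\bX_s)|\le c_2$. By \eqref{cons}, both $a_{is}$ and $a_{si}$ are then positive.

The inequality of \citet{Bon} for quadratic polynomials in independent signs gives, conditionally, $E\Delta_l^4\le81(E\Delta_l^2)^2$. H\"older's inequality and centring then give
\[
\tfrac1{18}(E\Delta_l^2)^{1/2}\le\tfrac12E|\Delta_l|=E\max(-\Delta_l,0)\le(E\Delta_l^2)^{1/2}P(\Delta_l<0)^{1/2}.
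\]
Thus $P(\Delta_l<0)\ge1/324$, and conditional independence completes the proof. \boxi

\begin{lemma}\label{sign}
Assume (A3) and fix $z\ge0$. Suppose that $K(\sqrt y+z)$ is strictly convex in $y$ and that $\zeta(u)=u\Lambda'(u+z)$ is strictly increasing. If $\Lambda'(u+z)$ is a strictly concave function of $\zeta(u)$, then $e'(z)<0$. If it is a strictly convex function of $\zeta(u)$, then $e'(z)>0$.
\end{lemma}
{\bf Proof of Lemma \ref{sign}:}
This is a sign change argument in the manner of \citet{KN}. Consider the signed measure $\pi(du)=w(u)K(u+z)u^{r-1}du$ with
\[
w(u)=\frac{2+r/2}{M(z)}-\frac{ru^2}{2B(z)}-\frac{2K(u+z)}{V(z)}.
\]
Differentiation gives $e'(z)/e(z)=-\int\Lambda'(u+z)\,\pi(du)$. The total mass of $\pi$ is zero, and integration by parts gives
\[
\int\zeta\,d\pi=(2+r/2)r-\frac r2(r+2)-r=0.
\]
As a function of $u^2$, $w$ is strictly concave and tends to $-\infty$. So it is positive between two points $0\le u_1<u_2$ and negative outside $[u_1,u_2]$. Subtract from $\Lambda'(u+z)$ the affine function of $\zeta(u)$ that agrees with it at $u_1$ and $u_2$. This does not change the integral. The difference has the sign of $w$ in the concave case and the opposite sign in the convex case. \boxi

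\section{Concluding remarks}\label{outlook}
For the estimator \eqref{est}, the choice of kernel decides whether cross-validation selects variables. With the Gaussian kernel in place of the Picard kernel, the unpenalised criterion is selection consistent, also for $p\gg n$. On the other hand, the removal result of \citet{Selk} does not carry over from product kernels to all kernels of a sum.

The assumptions on the noise are weak, but those on the relevant covariates are stronger than in \citet{Selk}. A second-order expansion is required, and relevant categorical covariates are not covered. Apart from the Picard kernel, the borderline case in which $e$ is maximal at zero and $e'(0)=0$ remains open. The exponent $\gamma/200$ has not been optimised, and the results do not address how a global minimiser is computed.

\begin{thebibliography}{99}
\bibitem[Bonami(1970)]{Bon} Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 335--402.
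\bibitem[Butzer(1953)]{But} Butzer, P. L. (1953). Linear combinations of Bernstein polynomials. \emph{Canad. J. Math.}, 5, 559--567.
\bibitem[Comminges and Dalalyan(2012)]{CD} Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.}, 40, 2667--2696.
\bibitem[Conn and Li(2019)]{CL} Conn, D. and Li, G. (2019). An oracle property of the Nadaraya--Watson kernel estimator for high-dimensional nonparametric regression. \emph{Scand. J. Statist.}, 46, 735--764.
\bibitem[El Karoui(2010)]{EK} El Karoui, N. (2010). On information plus noise kernel random matrices. \emph{Ann. Statist.}, 38, 3191--3216.
\bibitem[Epanechnikov(1969)]{Ep} Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.}, 14, 153--158.
\bibitem[Ferraty et~al.(2007)]{FMV} Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. \emph{Aust. N. Z. J. Stat.}, 49, 267--286.
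\bibitem[Hall et~al.(2007)]{HLR} Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. \emph{Rev. Econ. Stat.}, 89, 784--789.
\bibitem[Jordan et~al.(2021)]{JLR} Jordan, M. I., Liu, K. and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.
\bibitem[Karlin and Novikoff(1963)]{KN} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.}, 13, 1251--1279.
\bibitem[Kobak et~al.(2020)]{KLS} Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{J. Mach. Learn. Res.}, 21(169).
\bibitem[Li(1987)]{Li} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.}, 15, 958--975.
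\bibitem[Manage et~al.(2026)]{MWW} Manage, S., Wang, Y. S. and Wells, M. T. (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.
\bibitem[Ouyang et~al.(2009)]{OLR} Ouyang, D., Li, Q. and Racine, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. \emph{Econometric Theory}, 25, 1--42.
\bibitem[Pisier(1981)]{Pis} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, exp. 5.
\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82).
\bibitem[Schafgans and Zinde-Walsh(2026)]{SZ} Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.
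\bibitem[Selk(2022)]{Selk} Selk, L. (2022). Uniform convergence rates and automatic variable selection in nonparametric regression with functional and categorical covariates. arXiv:2209.15079.
\bibitem[Selk and Gertheiss(2022)]{SG} Selk, L. and Gertheiss, J. (2022). Nonparametric regression and classification with functional, categorical, and mixed covariates. arXiv:2111.03115.
\bibitem[White et~al.(2017)]{WSW} White, K. R., Stefanski, L. A. and Wu, Y. (2017). Variable selection in kernel regression using measurement error selection likelihoods. \emph{J. Amer. Statist. Assoc.}, 112, 1587--1597.
\end{thebibliography}

\end{document}
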